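\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bbM}{\mathbb{M}}
\newcommand{\GE}{\mathrm{GE}_s(A)}
\newcommand{\DE}{\mathrm{DE}_s(A)}
\newcommand{\Es}{\mathrm{E}_s(A)}
\newenvironment{pf}{\par\noindent{\bf Proof.}\ }{\ $\blacksquare$\par\medskip}

\title{A Short Convergence Proof for the Li--Wang Scheme\\ for Principal Eigenvalues of Perron-like Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A$ be a real matrix with a real eigenvalue $s$ that exceeds the real part of every other eigenvalue, and let $V$ be nonsingular. Li and Wang proved convergence, with rates, of the normalization of $e^{tA}V$ and of an iteration built from the Taylor polynomials of $e^A$. The nonzero columns of the common limit are eigenvectors for $s$, which need not be semisimple. We give a short self-contained proof of this theorem. The iteration is handled by writing the Taylor polynomial as $e^A$ times a commuting factor close to the identity. This also reduces the bound on the accumulated truncation error from exponential to linear in the number of steps.
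\end{abstract}

\tableofcontents

\section{Introduction}

Repeated multiplication and normalization is one of the oldest ways to approximate an eigenvector; see \cite{Wilk}. Its familiar weaknesses are its dependence on the starting vector and its slowness at a defective eigenvalue. Building on the dynamical treatment of Perron--Frobenius theory in \cite{LJ}, Li and Wang \cite{LW} proposed a scheme that converges from every nonsingular starting matrix and allows a defective eigenvalue. Our aim is a short proof of their main convergence theorem.

We first recall that theorem. Let $A$ be \emph{Perron-like}: it is real, and has a real eigenvalue $s$ with $\mathrm{Re}\,\mu<s$ for every other eigenvalue $\mu$. Let $V$ be real and nonsingular. Write $[M]=M/\|M\|$ for normalization in the Frobenius norm, and $R(M)=\langle A[M],[M]\rangle$ for the Rayleigh quotient. Put
\[
X(t)=e^{tA}V,\qquad Q(t)=e^{t(A-sI)}\Pi_sV,
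\]
where $\Pi_s$ is the spectral projection for $s$. The continuous half of the theorem \cite[Theorems 3.2--3.4]{LW} asserts that, for some $\delta>0$ and all $t\ge1$,
\begin{equation}\label{old1}
\begin{aligned}
\|[X(t)]-[Q(t)]\|&\le B_0e^{-\delta t},\\
\|[X(t)]-\Xi\|&\le O(t^{-1})+B_1e^{-\delta t},\\
|R(X(t))-s|&\le O(t^{-1})+B_2e^{-\delta t}.
\end{aligned}
\end{equation}
Here $\|\Xi\|=1$, and the columns of $\Xi$ span the dominant eigenspace of $s$ (see Section \ref{s2}). The discrete half \cite[Theorems 5.1 and 5.2]{LW} concerns the matrix $W_n$ obtained from $V$ by $n$ normalized multiplications by $T_n=\sum_{j=0}^nA^j/j!$. It asserts that
\begin{equation}\label{old2}
\begin{aligned}
\|W_n-[Q(n)]\|&\le B_0e^{-\delta n}+\tau_n,\\
\|W_n-\Xi\|&\le O(n^{-1})+B_1e^{-\delta n}+\tau_n,\\
|R(W_n)-s|&\le O(n^{-1})+B_2e^{-\delta n}+\|A\|\tau_n,
\end{aligned}
\end{equation}
where $\tau_n=\bigl(\lambda\|A\|/(n+1)\bigr)^{n+1}o(1)$ and $\lambda=2e^{2\|A\|}$. For semisimple $s$, the terms $O(t^{-1})$ and $O(n^{-1})$ are absent and the columns of $\Xi$ span the whole eigenspace.

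The proof below has three steps. Section \ref{s2} records how normalization responds to a relative error. In Section \ref{s3} we apply this to one expansion of the whole matrix $X(t)$ and obtain \eqref{old1}. No separate growth lemma is needed, and the columns are not sorted by their orders.

The main departure from \cite{LW} is in Section \ref{s4}. The original proof treats the scheme as a nonlinear iteration on the unit sphere. It estimates a one-step error and a Lipschitz constant, solves the resulting recursion, and applies Stirling's formula. All of this is replaced by the identity
\[
T_n^kV=(I+H)^kX(k),\qquad H=e^{-A}(T_n-e^A),
\]
which exhibits the iterate, before normalization, as $X(k)$ with a small relative error. We obtain \eqref{old2} with $\tau_n$ deleted, for every positive $\delta$ below the spectral gap. The proof is complete at the end of Section \ref{s41}. Section \ref{s5} is a supplement, in which the convergence estimate of \cite{LW} for the generalized eigenspace is deduced in a few lines.

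The ingredients are classical, and our contribution is the way they are combined. The expansion of $e^{tA}$ is textbook material \cite{HS} and also underlies \cite{LW}. Inequality \eqref{N} goes back to Massera and Sch\"affer \cite{MS}; both inequalities of Lemma \ref{l:N} occur in some form in \cite{LW}. Factoring an approximant as $e^A(I+H)$ is the standard device of backward error analysis for the matrix exponential. See Moler and Van Loan \cite{MV} and Higham \cite{H} for Pad\'e approximants, and \cite{AH,CKZ} for polynomials. Power iteration with $e^A$ or a fixed truncation of it is also studied in \cite{AV}, for a simple dominant eigenvalue. We use no result of these papers without proof. The only structural fact assumed is the decomposition of $\mathbb C^m$ into generalized eigenspaces.

\section{Preliminaries}\label{s2}

\subsection{Notation}

\noindent$\bullet$ {\bf Norms}\quad The space $\bbM_m$ of real $m\times m$ matrices carries the Frobenius inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We have $\|LM\|\le\|L\|\|M\|$, and hence, by summing the exponential series, $\|e^LM\|\le e^{\|L\|}\|M\|$.

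\medskip
\noindent$\bullet$ {\bf Normalization}\quad Set $[M]=M/\|M\|$ for $M\neq0$, and $[0]=0$. Then
\begin{equation}\label{hom}
[cM]=[M]\quad(c>0),\qquad [L[M]]=[LM].
\end{equation}
Given $A\in\bbM_m$, we write $a=\|A\|$ and $R(M)=\langle A[M],[M]\rangle$.

\medskip
\noindent$\bullet$ {\bf Spectral projections}\quad Let $\Pi_\mu$, $\mu\in\sigma(A)$, be the projections belonging to the decomposition $\mathbb C^m=\bigoplus_\mu\ker(A-\mu I)^m$. Thus $\sum_\mu\Pi_\mu=I$ and $(A-\mu I)^m\Pi_\mu=0$. For real $\mu$ the matrix $\Pi_\mu$ is real.

\subsection{Perron-like matrices}\label{s22}

Let $A\in\bbM_m$ be Perron-like with principal eigenvalue $s$, and let $V\in\bbM_m$ be nonsingular. Fix any $\delta>0$ with
\begin{equation}\label{gap}
\mathrm{Re}\,\mu<s-\delta\qquad\text{for all }\mu\in\sigma(A)\setminus\{s\}.
\end{equation}
This includes the values used in \cite{LW}, where $\mathrm{Re}\,\mu\le s-2\delta$ is required.

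The eigenspace of $s$ is denoted by $\Es$, and the generalized eigenspace by $\GE=\Pi_s\mathbb R^m$. The \emph{cyclic order} is the least $\nu\ge1$ with $(A-sI)^\nu\Pi_s=0$. The \emph{dominant eigenspace} is $\DE=(A-sI)^{\nu-1}\GE$. By the choice of $\nu$, it is a nonzero subspace of $\Es$. The eigenvalue $s$ is \emph{semisimple} exactly when $\nu=1$, and then the three spaces coincide.

Put $X(t)=e^{tA}V$, $Y=\Pi_sV$ and
\[
Q(t)=e^{t(A-sI)}Y=\sum_{j=0}^{\nu-1}\frac{t^j}{j!}(A-sI)^jY,\qquad
D=\frac{(A-sI)^{\nu-1}Y}{(\nu-1)!},\qquad \Xi=[D].
\]
The matrices $Q$ and $\Xi$ are those called $Q_Y$ and $\Xi$ in \cite{LW}. To treat all $\nu$ together, let
\[
\eta(t)=e^{-\delta t}\ \text{ if }\nu=1,\qquad \eta(t)=t^{-1}\ \text{ if }\nu\ge2 .
\]
In both cases $t^{1-\nu}e^{-\delta t}\le\eta(t)$ for $t\ge1$. Constants $C$, and those implied by $O(\cdot)$, depend only on $A$, $V$ and $\delta$.

\subsection{On normalization and the Rayleigh quotient}

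\begin{lemma}\label{l:N}
For $L,M\in\bbM_m$ with $L\ne0$,
\begin{align}
\|[M]-[L]\|&\le 2\|M-L\|/\|L\|,\label{N}\\
|R(M)-R(L)|&\le2a\,\|[M]-[L]\|.\label{R}
\end{align}
\end{lemma}

\begin{pf}
Use $\|[M]\|,\|[L]\|\le1$ in the identities
\begin{align*}
\|L\|\,([M]-[L])&=(M-L)+(\|L\|-\|M\|)[M],\\
R(M)-R(L)&=\langle A([M]-[L]),[M]\rangle+\langle A[L],[M]-[L]\rangle,
\end{align*}
together with the triangle and Cauchy--Schwarz inequalities.
\end{pf}

\section{Convergence of the Normalized Matrix Exponential}\label{s3}

We begin with the continuous half.

\begin{theorem}\label{t:c}
Let $A$ be Perron-like, $V$ nonsingular, and $\delta$ as in \eqref{gap}. Then $\|\Xi\|=1$, the columns of $\Xi$ span $\DE$, and for all $t\ge1$,
\begin{align}
\|[X(t)]-[Q(t)]\|&\le Ct^{1-\nu}e^{-\delta t},\label{c1}\\
\|[X(t)]-\Xi\|&\le C\eta(t),\label{c2}\\
|R(X(t))-s|&\le C\eta(t).\label{c3}
\end{align}
\end{theorem}

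\begin{pf}
Since $V$ is onto, the range of $D$ is $\DE$. Hence $D\ne0$, $A\Xi=s\Xi$ and $R(\Xi)=s$. The left sides of \eqref{c1}--\eqref{c3} are bounded, so it suffices to consider large $t$.

Inserting $I=\sum_\mu\Pi_\mu$ gives
\[
e^{-st}X(t)=\sum_{\mu\in\sigma(A)}e^{(\mu-s)t}\sum_{j=0}^{m-1}\frac{t^j}{j!}(A-\mu I)^j\Pi_\mu V .
\]
The term $\mu=s$ is the polynomial $Q(t)$, with leading term $t^{\nu-1}D$. Each other term is $O(e^{-\delta t})$ by \eqref{gap}. Thus
\begin{equation}\label{two}
e^{-st}X(t)=Q(t)+O(e^{-\delta t}),\qquad t^{1-\nu}Q(t)=D+O(\eta(t)),
\end{equation}
the second error being zero when $\nu=1$. In particular $\|Q(t)\|\ge\frac12\|D\|t^{\nu-1}$ for large $t$.

Now apply \eqref{N} and \eqref{hom} to each relation in \eqref{two}. The first gives \eqref{c1}. The second gives $\|[Q(t)]-\Xi\|\le C\eta(t)$, and adding \eqref{c1} yields \eqref{c2}. Finally, \eqref{c3} follows from \eqref{c2} and \eqref{R}.
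\end{pf}

\begin{remark}\rm
This proves \eqref{old1}, including the semisimple case. Indeed, for $\nu=1$ we have $\eta(t)=e^{-\delta t}$, $\Xi=Y/\|Y\|$ and $\DE=\Es$. The columnwise form of the estimates in \cite{LW} follows because the norm of a column is at most the norm of the matrix.
\end{remark}

\section{Convergence of the Iterative Scheme}\label{s4}

\subsection{The scheme and its convergence}\label{s41}

With $T_n=\sum_{j=0}^nA^j/j!$, the scheme of Li and Wang is
\begin{equation}\label{scheme}
M_n(0)=[V],\qquad M_n(k+1)=[T_nM_n(k)],\qquad W_n=M_n(n).
\end{equation}
The following comparison with the exact flow needs no assumption on the spectrum.

\begin{lemma}\label{l:T}
Let $A,V\in\bbM_m$ with $V\ne0$, and put $\rho_n=e^{2a}a^{n+1}/(n+1)!$. Then for all integers $n,k\ge0$,
\[
\|M_n(k)-[e^{kA}V]\|\le4k\rho_n .
\]
\end{lemma}

\begin{pf}
The left side is at most $2$, so we may assume $k\rho_n\le1$. Let $H=e^{-A}(T_n-e^A)$. Since $(n+1+i)!\ge(n+1)!\,i!$,
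\[
\|H\|\le e^a\sum_{j>n}\frac{a^j}{j!}\le\rho_n .
\]
We have $T_n=e^A(I+H)$, and $H$ commutes with $e^A$. By \eqref{hom}, therefore,
\[
M_n(k)=[T_n^kV]=[(I+H)^ke^{kA}V].
\]
Now \eqref{N} and the binomial theorem give
\[
\|M_n(k)-[e^{kA}V]\|\le2\|(I+H)^k-I\|\le2\bigl((1+\rho_n)^k-1\bigr)\le2(e^{k\rho_n}-1)\le4k\rho_n,
\]
because $e^x-1\le2x$ on $[0,1]$.
\end{pf}

\begin{theorem}\label{t:d}
Let $A$ be Perron-like, $V$ nonsingular, and $\delta$ as in \eqref{gap}. Then for all $n\ge1$,
\begin{align}
\|W_n-[Q(n)]\|&\le Cn^{1-\nu}e^{-\delta n},\label{d1}\\
\|W_n-\Xi\|&\le C\eta(n),\label{d2}\\
|\langle AW_n,W_n\rangle-s|&\le C\eta(n).\label{d3}
\end{align}
\end{theorem}

\begin{pf}
Since $n!$ outgrows every exponential, Lemma \ref{l:T} gives
\[
\|W_n-[X(n)]\|\le4e^{2a}a^{n+1}/n!\le Cn^{1-\nu}e^{-\delta n}.
\]
Adding this to \eqref{c1} and \eqref{c2} gives \eqref{d1} and \eqref{d2}. Then \eqref{R} gives \eqref{d3}.
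\end{pf}

Theorem \ref{t:d} implies \eqref{old2} with $\tau_n=0$, and without the terms $O(n^{-1})$ when $s$ is semisimple. The theorem of Li and Wang is now proved in full.

\subsection{Remarks on the estimates}

\begin{remark}\rm
For small $n$ the scheme can meet the zero matrix; for instance, $T_1=0$ when $A=-I$. The iterate of \cite{LW} is then undefined, while ours is $0$. In all other cases the two agree. By \eqref{d2}, $W_n=0$ for only finitely many $n$.
\end{remark}

\begin{remark}\rm
In terms of $\lambda=2e^{2a}$, Lemma \ref{l:T} and the recursion in the proof of \cite[Theorem 5.1]{LW} bound the same truncation error by
\[
2k\cdot\frac{\lambda a^{n+1}}{(n+1)!}\qquad\text{and}\qquad\lambda^k\cdot\frac{\lambda a^{n+1}}{(n+1)!},
\]
respectively. As $2k\le2^k\le\lambda^k$, nothing is lost in this explicit bound, which is independent of $V$. For $k=n$, Stirling's formula turns the second expression into $\bigl(e\lambda a/(n+1)\bigr)^{n+1}o(1)$, with a factor $e$ that is missing from $\tau_n$. Theorem \ref{t:d} shows that \eqref{old2} is nevertheless correct as printed.
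\end{remark}

\begin{remark}\rm
Section 4 of \cite{LW} treats the single polynomial $X_n(t)=\sum_{j=0}^nt^jA^jV/j!$. Lemma \ref{l:T}, applied to $tA$ with $k=1$, gives
\[
\|[X_n(t)]-[X(t)]\|\le4e^{2at}(at)^{n+1}/(n+1)!,\qquad t\ge0 .
\]
This is the key estimate (4.13) of that section, with $4$ in place of a constant depending on $A$ and $V$.
\end{remark}

\begin{remark}\rm
For $\nu\ge2$ the order $n^{-1}$ in \eqref{d3}, and hence in \eqref{d2}, is exact. Indeed $Q'=(A-sI)Q$, so $R(Q(t))-s=g'(t)/(2g(t))$, where $g=\|Q\|^2$ is a polynomial of degree $2(\nu-1)$. With \eqref{d1} and \eqref{R} this gives
\[
\langle AW_n,W_n\rangle=s+\frac{\nu-1}{n}+O(n^{-2}).
\]
For comparison, \cite[Example 5.3]{LW} has $\nu=3$ and reports the errors $0.0203$, $0.0101$, $0.0040$ at $n=100$, $200$, $500$.
\end{remark}

\section{The Principal Generalized Eigenspace}\label{s5}

To recover all of $\GE$, Li and Wang take an approximation $\bar s=s+\Delta$ of $s$ and an integer $d$ with $\nu-1\le d\le m-1$. Let $S_n$ be the matrix $W_n$ produced by \eqref{scheme} with $\bar A=A-\bar sI$ in place of $A$, and put
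\[
\bar P(n)=\sum_{j=0}^d\frac{(-n\bar A)^j}{j!},\qquad\bar Y(n)=e^{-n\Delta}\bar P(n)Q(n).
\]
The columns of $\bar Y(n)$ lie in the invariant subspace $\GE$. If $\Delta=0$, then $\bar P(n)$ agrees with $e^{-n(A-sI)}$ on this subspace. In that case $\bar Y(n)=Y$, whose columns span $\GE$.

\begin{theorem}
Let $A$ be Perron-like, $V$ nonsingular, $\delta$ as in \eqref{gap}, and $|\Delta|\le\delta$. Then for every $n\ge1$ with $\bar Y(n)\ne0$,
\[
\|[\bar P(n)S_n]-[\bar Y(n)]\|\le C\,\|\bar Y(n)\|^{-1}n^de^{-(\delta+\Delta)n}.
\]
\end{theorem}

\begin{pf}
We have $[e^{n\bar A}V]=[X(n)]$ and $\|\bar A\|\le\|A-sI\|+\delta\sqrt m$. So Lemma \ref{l:T} and \eqref{c1} give $\|S_n-[Q(n)]\|\le Cn^{1-\nu}e^{-\delta n}$, uniformly in $\Delta$. Since $0<\|Q(n)\|\le Cn^{\nu-1}$,
\[
\|Q(n)\|\,S_n=Q(n)+O(e^{-\delta n}).
\]
Multiply on the left by $e^{-n\Delta}\bar P(n)$, whose norm is at most $Cn^de^{-n\Delta}$, and apply \eqref{N} with $L=\bar Y(n)$.
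\end{pf}

\begin{remark}\rm
This contains \cite[Theorem 8.4]{LW}. There it is assumed that $|\Delta|<\delta/9$, and the bound is $C\|\bar Y(n)\|^{-1}(1+n^{d+2(\nu-1)})e^{-2\delta n/9}$ plus a truncation term.
\end{remark}

\end{document}
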